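\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\trans}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\di}[1]{\,\mathrm{d}#1}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\operatorname{Im}}
\newcommand{\uN}{u_{\parallel N}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Moment collocation for linear ensembles:\\ a short convergence proof and a corrected error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment collocation computes an open-loop input for a family of linear systems, depending continuously on a parameter in a compact interval, from finitely many of its members. This paper gives a short proof that, for reachable targets, these inputs converge to the input of minimal norm. If the reproducing kernel is Lipschitz continuous and the minimal input lies in the range of the adjoint reachability operator, we obtain order $1$ in the mesh size, with a constant depending on the system. Under the same hypotheses, Sch\"onlein stated an explicit bound of order $3/4$. We recover that bound for each system on all sufficiently fine meshes. An example shows that it is false without a restriction on the mesh, and we give an explicit replacement of order $1/2$ that holds on every mesh.
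\end{abstract}

\section{Introduction}

Ensemble control asks for one input that steers a whole family of systems close to a prescribed family of states. For parameter-dependent linear systems, criteria for the existence of such inputs can be found, e.g., in \cite{dirr,helmke}. Methods to compute them have been based on singular value decompositions \cite{zlotnik}, on Legendre expansions \cite{ning} and on moment collocation \cite{schoenlein}. The last method samples the parameter and takes the input of minimal norm that steers the sampled systems exactly. For integral equations of the first kind it was analyzed by Wahba \cite{wahba} and by Nashed and Wahba \cite{nashed}, whose rates require a differentiability condition on the reproducing kernel.

The main theorem of Sch\"onlein \cite[Theorem~3.1]{schoenlein} has two parts. Part~(a) asserts convergence for reachable targets. Part~(b) states an explicit error bound of order $3/4$ in the mesh size, assuming a Lipschitz continuous kernel and a source condition. The argument there builds a vector-valued reproducing kernel Hilbert space, expands the error into double integrals, interpolates the kernel in both variables and applies an estimate for Bernstein polynomials.

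A shorter route to error bounds is known from kernel interpolation, cf.\ Schaback \cite{schaback}, Sloan and Kaarnioja \cite{sloan}, and Karvonen, Santin and Wenzel \cite[Theorem~6 and the proof of Corollary~10]{karvonen}. Our inequality \eqref{eq:basic} is an instance of their estimates. Our inequality \eqref{eq:half} is the matrix version of the known fact that a Lipschitz kernel has a $\frac12$-H\"older feature map, cf.\ Fiedler \cite[Theorem~4.6]{fiedler}. We prove both directly. Together they give only order $1/2$, and Section~\ref{sec:general} shows that no higher order holds for general kernels. Order $3/4$ therefore needs the structure of the control system.

In this paper that structure enters through the Cayley--Hamilton theorem. A compactness argument, Lemma~\ref{lem:key}, shows that for linear ensembles a Lipschitz kernel has a Lipschitz feature map. We have not found this observation in the literature. The rest of the proof consists of rounding the parameter to the nearest sample and applying the triangle inequality. This gives part~(a) in full and, under the hypotheses of part~(b), the better order $1$. The explicit bound of part~(b) follows for each system on all sufficiently fine meshes. We do not prove that bound on every mesh, because in this generality it is false, even for analytic and uniformly ensemble controllable systems.

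Section~\ref{sec:problem} fixes the notation and recalls the method and the statement from \cite{schoenlein}. Section~\ref{sec:collocation} contains the convergence proof and a mesh condition for reaching a given accuracy. Section~\ref{sec:examples} contains the counterexamples, which are not needed for the proof.

\section{Problem statement and computational method}\label{sec:problem}

Fix $T>0$ and a compact interval $\p=[\theta^-,\theta^+]$ of length $|\p|>0$. Let $A\colon\p\to\mathbb R^{n\times n}$ and $B\colon\p\to\mathbb R^{n\times m}$ be continuous, for short $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$, and consider
\begin{equation*}
\tfrac{\partial x}{\partial t}(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0 .
\end{equation*}
Inputs are taken from $H:=L^2([0,T],\mathbb R^m)$, and $L^2_n(\p):=L^2(\p,\mathbb R^n)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\p$, and $\|\cdot\|$ for $L^2$-norms and for norms of operators between Hilbert spaces.

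The final state of the system with parameter $\theta$ is given by the operator $\R_\theta\colon H\to\mathbb R^n$, where
\begin{equation*}
\R_\theta u=\int_0^T e^{A(\theta)(T-s)}B(\theta)u(s)\di s,\qquad
(\R_\theta^*v)(s)=B(\theta)^\trans e^{A(\theta)^\trans(T-s)}v .
\end{equation*}
The map $\theta\mapsto\R_\theta$ is uniformly continuous in the operator norm. The reachability operator $\R\colon H\to L^2_n(\p)$, its adjoint and the reproducing kernel $Q$ are
\begin{equation*}
(\R u)(\theta)=\R_\theta u,\qquad
\R^*g=\int_\p\R_\theta^*g(\theta)\di\theta,\qquad
Q(\theta,\eta)=\R_\theta\R_\eta^*\in\mathbb R^{n\times n}.
\end{equation*}
The pair $(A,B)$ is \emph{uniformly ensemble controllable} if $\I\R$ is dense in $C(\p,\mathbb R^n)$. This property justifies the restriction to targets $f\in\I\R$, but the convergence proof does not use it.

For $f\in\I\R$ let $\R^\sharp f$ be the solution of $\R u=f$ of minimal norm. It lies in
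\begin{equation*}
U:=(\ker\R)^\perp=\overline{\I\R^*}.
\end{equation*}
Since $\R u$ is always a continuous function, $\ker\R\subset\ker\R_\theta$. Hence $\I\R_\theta^*\subset U$ for every $\theta\in\p$.

Now choose \emph{moments} $\theta^-=\theta_1<\dots<\theta_N=\theta^+$ with mesh size $\Delta:=\max_k(\theta_{k+1}-\theta_k)$. In the notation of \cite{schoenlein}, $\Delta=\Delta_{\max}=2\Delta_N$. The collocation input $\uN$ is the solution of minimal norm of
\begin{equation*}
\R_{\theta_k}u=f(\theta_k),\qquad k=1,\dots,N .
\end{equation*}
The solutions of these equations form the affine space $\R^\sharp f+U_N^\perp$, where
\begin{equation*}
U_N:=\I\R_{\theta_1}^*+\dots+\I\R_{\theta_N}^* .
\end{equation*}
This gives the classical fact, also used in \cite{schoenlein}, that
\begin{equation}\label{eq:projection}
\uN\ \text{ is the orthogonal projection of }\ \R^\sharp f\ \text{ onto }\ U_N .
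\end{equation}

As in \cite{schoenlein}, we call $Q$ Lipschitz continuous with constant $L_Q>0$ if
\begin{equation*}
n\max_{i,j}|Q(\theta,\eta)_{ij}-Q(\theta',\eta')_{ij}|\le L_Q\big(|\theta-\theta'|+|\eta-\eta'|\big)
\end{equation*}
for all $\theta,\eta,\theta',\eta'\in\p$. The left-hand side dominates the Frobenius norm of the difference, so the same bound holds for $\|Q(\theta,\eta)-Q(\theta',\eta')\|$. Put $M_Q:=\max_{i,j,\theta,\eta}|Q(\theta,\eta)_{ij}|$.

Part~(a) of \cite[Theorem~3.1]{schoenlein} says that $\uN\to\R^\sharp f$ as $\Delta\to0$. Part~(b) claims that, if $Q$ is Lipschitz continuous and the source condition $\R^\sharp f=\R^*g$ holds for some $g\in L^2_n(\p)$, then
\begin{equation}\label{eq:stated}
\|\uN-\R^\sharp f\|\le\sqrt{3n\Delta\Big(4M_Qe^{-2/\Delta}+L_Q\sqrt\Delta\Big)}\;\|g\| .
\end{equation}
The formula is printed there with an equality sign, but its proof shows that the inequality is meant.

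\section{Convergence of moment collocation}\label{sec:collocation}

We first bound the increments of $\R_\theta$ by those of $Q$. The argument is the usual proof that norms on a finite-dimensional space are equivalent, applied to a compact family of such spaces.

\begin{lemma}\label{lem:key}
Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$. There is a constant $\kappa>0$, depending only on $A$, $B$ and $T$, such that
\begin{equation*}
\|\R_\theta-\R_\eta\|\le\kappa\,\max_{\tau\in\p}\|Q(\tau,\theta)-Q(\tau,\eta)\|\qquad\text{for all }\theta,\eta\in\p .
\end{equation*}
\end{lemma}

\begin{proof}
The polynomial $p_{\theta,\eta}(z):=\det(zI+A(\theta))\det(zI+A(\eta))$ is monic of degree $2n$, and its coefficients are continuous in $(\theta,\eta)$. For $c\in\mathbb R^{2nm}$ let $y_{\theta,\eta,c}\in H$ be the solution of
\begin{equation}\label{eq:ode}
p_{\theta,\eta}\big(\tfrac{\mathrm d}{\mathrm ds}\big)\,y=0
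\end{equation}
with initial data $(y(0),\dots,y^{(2n-1)}(0))=c$. It is continuous in $(\theta,\eta,c)$, linear in $c$, and nonzero for $c\ne0$. Thus the solutions of norm one of all the equations \eqref{eq:ode} form the compact set
\begin{equation*}
S=\big\{\,y_{\theta,\eta,c}/\|y_{\theta,\eta,c}\|\ :\ \theta,\eta\in\p,\ |c|=1\,\big\}\subset H .
\end{equation*}
The continuous function $y\mapsto\|\R y\|_\infty$ has no zero on the compact set $S\cap U$, because $U=(\ker\R)^\perp$. So it is bounded below there by some $1/\kappa>0$. By homogeneity, $\|y\|\le\kappa\|\R y\|_\infty$ for every $y\in U$ that solves one of the equations \eqref{eq:ode}.

Now let $y=(\R_\theta^*-\R_\eta^*)v$ with $v\in\mathbb R^n$. Then $y\in U$. Moreover, $y$ solves \eqref{eq:ode}, since $p_{\theta,\eta}(-A(\theta)^\trans)=p_{\theta,\eta}(-A(\eta)^\trans)=0$ by the Cayley--Hamilton theorem. Therefore
\begin{equation*}
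\|(\R_\theta^*-\R_\eta^*)v\|\le\kappa\,\|\R y\|_\infty=\kappa\,\max_{\tau\in\p}\big|\big(Q(\tau,\theta)-Q(\tau,\eta)\big)v\big| .
\end{equation*}
Taking the maximum over $|v|=1$ completes the proof.
\end{proof}

With this constant $\kappa$, the convergence result reads as follows.

\begin{theorem}\label{thm:main}
Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ and $f\in\I\R$.
\begin{enumerate}
\item[(a)] We have $\displaystyle\lim_{\Delta\to0}\|\uN-\R^\sharp f\|=0$.
\item[(b)] Suppose that $Q$ is Lipschitz continuous and that $\R^\sharp f=\R^*g$ with $g\in L^2_n(\p)$. Then, for every choice of moments,
\begin{equation}\label{eq:rate}
\|\uN-\R^\sharp f\|\le\min\Big\{\tfrac12\kappa L_Q\Delta,\ \sqrt{L_Q\Delta}\Big\}\,\sqrt{|\p|}\;\|g\| .
\end{equation}
In particular, \eqref{eq:stated} holds whenever
\begin{equation}\label{eq:range}
\sqrt\Delta\le\frac{12n}{\kappa^2L_Q|\p|}\qquad\text{or}\qquad\sqrt\Delta\ge\frac{|\p|}{3n}.
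\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu(\theta)$ be the moment nearest to $\theta$, the smaller one in case of a tie. Then $|\theta-\nu(\theta)|\le\Delta/2$. Put
\begin{equation*}
\omega:=\sup_{\theta\in\p}\|\R_\theta-\R_{\nu(\theta)}\| .
\end{equation*}
For any $g\in L^2_n(\p)$, rounding the parameter in the formula for $\R^*g$ gives
\begin{equation*}
w:=\int_\p\R_{\nu(\theta)}^*\,g(\theta)\di\theta\in U_N,\qquad
\|w-\R^*g\|\le\omega\int_\p|g(\theta)|\di\theta\le\omega\sqrt{|\p|}\,\|g\| .
\end{equation*}
By \eqref{eq:projection}, $\uN$ is at least as close to $\R^\sharp f$ as $w$ is. Hence
\begin{equation}\label{eq:basic}
\|\uN-\R^\sharp f\|\le\|\R^*g-\R^\sharp f\|+\omega\sqrt{|\p|}\,\|g\|\qquad\text{for all }g\in L^2_n(\p).
\end{equation}

(a): Since $\R^\sharp f\in\overline{\I\R^*}$, the first term on the right of \eqref{eq:basic} can be made arbitrarily small by the choice of $g$. For fixed $g$ the second term tends to zero with $\Delta$, by uniform continuity of $\theta\mapsto\R_\theta$.

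(b): For the given $g$ the first term vanishes. Lemma~\ref{lem:key} gives $\omega\le\frac12\kappa L_Q\Delta$. Also $\omega\le\sqrt{L_Q\Delta}$, because the identity $\|X\|^2=\|XX^*\|$ yields
\begin{equation}\label{eq:half}
\|\R_\theta-\R_\eta\|^2=\|Q(\theta,\theta)-Q(\theta,\eta)-Q(\eta,\theta)+Q(\eta,\eta)\|\le2L_Q|\theta-\eta| .
\end{equation}
This proves \eqref{eq:rate}. Under either condition in \eqref{eq:range}, the square of the right-hand side of \eqref{eq:rate} is at most $3nL_Q\Delta^{3/2}\|g\|^2$, which implies \eqref{eq:stated}.
\end{proof}

The constant $\kappa$ comes from compactness and is not explicit, but it does not depend on the target or on the moments. If $A$ and $B$ are themselves Lipschitz continuous, then so is $\theta\mapsto\R_\theta$. Its Lipschitz constant can then replace $\kappa L_Q$, and the lemma is not needed.

Only the lemma uses the special form of the kernel $e^{A(\theta)(T-s)}B(\theta)$. Part~(a) and the bound $\sqrt{L_Q\Delta|\p|}\,\|g\|$ in part~(b) therefore remain true when this kernel is replaced by any continuous matrix function $K(\theta,s)$.

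The same quantity $\omega$ controls the distance of the final states from the target.

\begin{theorem}\label{thm:state}
Under the assumptions of Theorem~\ref{thm:main}\,(b), every choice of moments satisfies
\begin{equation*}
\|\R\uN-f\|_\infty\le\min\Big\{\tfrac14\kappa^2L_Q^2\Delta^2,\ L_Q\Delta\Big\}\,\sqrt{|\p|}\;\|g\| .
\end{equation*}
In particular, $\|\R\uN-f\|_\infty\le\e$ whenever $\Delta L_Q\sqrt{|\p|}\,\|g\|\le\e$.
\end{theorem}

\begin{proof}
The error $d:=\uN-\R^\sharp f$ satisfies $\R_{\theta_k}d=0$ for all $k$. Thus
\begin{equation}\label{eq:state}
\|\R\uN-f\|_\infty=\sup_{\theta\in\p}|(\R_\theta-\R_{\nu(\theta)})d|\le\omega\|d\| .
\end{equation}
By \eqref{eq:basic} this is at most $\omega^2\sqrt{|\p|}\,\|g\|$, and it remains to insert the two bounds for $\omega$.
\end{proof}

For continuously differentiable, uniformly ensemble controllable pairs and $\R^\sharp f=\R^*g$, the mesh condition for accuracy $\e$ stated in \cite[Theorem~3.2]{schoenlein} is
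\begin{equation}\label{eq:oldmesh}
3n\Delta\Big(4M_Qe^{-2/|\p|}+L_Q\sqrt{|\p|}\Big)\|\R\|^2\|g\|^2<\e^2 .
\end{equation}
By \eqref{eq:projection} we have $\|d\|\le\|\R^*g\|$, so \eqref{eq:state} gives $\|\R\uN-f\|_\infty^2\le L_Q\Delta\|\R\|^2\|g\|^2$. Hence \eqref{eq:oldmesh} is indeed sufficient if $|\p|\ge1/(9n^2)$. We show below that some restriction on $|\p|$ is necessary when $\|\R\|$ is, as here, the norm of $\R\colon H\to L^2_n(\p)$.

\section{Counterexamples}\label{sec:examples}

In both examples $\p=[0,1]$, $T=1$, $n=1$ and $m=2$, and both use an input direction that the moments do not detect. We specify $g$ and put $f:=\R\R^*g$. Then $\R^\sharp f=\R^*g$, because $\R^*g\in U$. We also write $h(x):=\int_0^1e^{xt}\di t$ and note that $0<h'\le h<4$ on $[0,2]$.

\subsection{Unrestricted meshes}

We show that \eqref{eq:stated} can fail. For a positive integer $q$ let
\begin{equation*}
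A(\theta)=\theta,\qquad B(\theta)=\begin{pmatrix}1&\sin(\pi q\theta)\end{pmatrix},\qquad g(\theta)=\sin(\pi q\theta),
\end{equation*}
and take the equidistant moments with $\Delta=1/q$.

This pair is uniformly ensemble controllable. Indeed, let a finite signed measure $\mu$ on $\p$ annihilate $\I\R$. Using only the first input component, we get $\int_\p e^{\theta t}\di\mu(\theta)=0$ for $t\in[0,1]$. Differentiation at $t=0$ shows that $\mu$ annihilates all polynomials, so $\mu=0$. By the Hahn--Banach theorem, $\I\R$ is dense in $C(\p,\mathbb R)$.

The second entry of $B$ vanishes at every moment. Hence the second component of $\uN\in U_N$ is zero, whereas that of $\R^*g$ is
\begin{equation*}
\int_0^1e^{\theta(1-s)}\sin^2(\pi q\theta)\di\theta\ge\tfrac12,\qquad s\in[0,1].
\end{equation*}
As $\|g\|^2=\frac12$, it follows that
\begin{equation}\label{eq:lower}
\|\uN-\R^\sharp f\|^2\ge\tfrac12\|g\|^2 .
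\end{equation}
On the other hand,
\begin{equation*}
Q(\theta,\eta)=\big(1+\sin(\pi q\theta)\sin(\pi q\eta)\big)\,h(\theta+\eta).
\end{equation*}
So $M_Q\le8$, and both partial derivatives of $Q$ are bounded in modulus by $4\pi q+8$. We may thus take $L_Q=21q$, and \eqref{eq:stated} would give
\begin{equation*}
\|\uN-\R^\sharp f\|^2\le\Big(\frac{96\,e^{-2q}}{q}+\frac{63}{\sqrt q}\Big)\|g\|^2 .
\end{equation*}
This contradicts \eqref{eq:lower} for $q\ge20000$. Since $L_Q\Delta=21$, the example also shows that the bound $\sqrt{L_Q\Delta|\p|}\,\|g\|$ from \eqref{eq:rate} is attained up to the factor $\sqrt{42}$, for every $q$.

The proof in \cite{schoenlein} breaks down in its last step. There a double integral over $\p\times\p$ is estimated by integrals over the diagonal squares $[\theta_k,\theta_{k+1}]^2$ alone, which produces a factor $\Delta$ in place of $|\p|$.

Finally, fix $q$ and rescale the example to the interval $[0,\lambda]$, with data $A(\theta/\lambda)$, $B(\theta/\lambda)$, $\lambda^{-1}g(\theta/\lambda)$ and moments $\lambda\theta_k$. This changes none of $\R^*g$, $\uN$, $M_Q$, $L_Q\Delta$ and $\|\R\|\,\|g\|$. The error $\|\R\uN-f\|_\infty$ is also unchanged, and it is positive because $0\ne\uN-\R^\sharp f\in U$. But the left-hand side of \eqref{eq:oldmesh} tends to zero as $\lambda\to0$. So \eqref{eq:oldmesh} is not sufficient on arbitrarily short intervals.

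\subsection{General kernels}\label{sec:general}

It is remarked in \cite{schoenlein} that \eqref{eq:stated} extends to operators $\R_\theta u=\int_0^TK(\theta,s)u(s)\di s$ with continuous $K$ and Lipschitz continuous $Q$. In this class even the order fails, for a fixed operator and a fixed target.

The functions $b_j(x):=\sqrt2\sin(2^j\pi x)$, $j\ge1$, are orthonormal in $L^2([0,1])$. Let
\begin{equation*}
K(\theta,s)=\begin{pmatrix}e^{\theta s}&\ \displaystyle\sum_{j\ge1}\frac{b_j(\theta)b_j(s)}{j\,2^{j/2}}\end{pmatrix},\qquad g=\sum_{j\ge1}\frac{b_j}{j}\in L^2([0,1]).
\end{equation*}
The first series converges uniformly, so $K$ is continuous. The kernel
\begin{equation*}
Q(\theta,\eta)=h(\theta+\eta)+\sum_{j\ge1}\frac{b_j(\theta)b_j(\eta)}{j^2\,2^j}
\end{equation*}
is Lipschitz continuous, since the $j$th summand has Lipschitz constant at most $2\pi/j^2$.

Take the equidistant moments with $\Delta=2^{-j}$. Then $b_j$ vanishes at all of them, so the unit vector $z_j:=(0,b_j)^\trans\in H$ is orthogonal to $U_N$. Consequently,
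\begin{equation*}
\|\uN-\R^\sharp f\|\ge\langle\R^*g,z_j\rangle=\langle g,\R z_j\rangle=\frac{1}{j^2\,2^{j/2}}=\frac{\sqrt\Delta}{(\log_2\Delta)^2}.
\end{equation*}
This is not $O(\Delta^\alpha)$ for any $\alpha>1/2$. Any proof of order $3/4$ must therefore use more than the continuity of $K$, the Lipschitz continuity of $Q$ and the source condition. For linear ensembles, Lemma~\ref{lem:key} supplies what is missing.

\end{document}
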